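# Non-Cooperative Rational Synthesis Problem against Memoryless Environment Players

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the non-cooperative rational synthesis problem (NCRSP) on turn-based stochastic games in which the system may use memory, while the environment players are confined to memoryless strategies, also when they deviate. Koide, Takata and Seki showed that the problem is decidable if the system is memoryless as well. We show that against stationary environment strategies it becomes undecidable, already for one environment player, terminal reachability objectives and threshold 1. This holds whether the system's strategies are pure finite-state, finite-state, pure or unrestricted. Against positional environment strategies, the problem for finite-state or unrestricted probabilistic system strategies and Muller objectives remains decidable. It is EXPTIME-complete for one environment player and NEXPTIME-complete for two or more.

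## 1. Introduction

In rational synthesis, a system interacts with environment players who pursue objectives of their own. The non-cooperative rational synthesis problem (NCRSP) asks for a strategy of the system that secures a given payoff in every Nash equilibrium of the environment players [13]. Condurache et al. [6] analyzed its complexity for non-stochastic games.

For stochastic games, Koide, Takata and Seki treated positional strategies in [11] and broader classes in [12]. For a stationary system, they proved a 3-EXPTIME bound against stationary environment players [12, Theorem 3] and a NEXPSPACE bound against positional ones [12, Theorem 9]. They also proved that a variant of NCRSP is undecidable when all players have memory. That result rests on the work of Ummels and Wojtczak [17], whose number of players Das et al. [7] reduced to five. These reductions store a computation in the memory of the equilibrium strategies, so they do not apply to memoryless environments.

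The closest result for a memoryless opponent is due to Suilen and Pérez [16]. They proved that the existence of a history-dependent policy meeting a threshold is undecidable when an adversary selects the transition function from a polytope that couples different states. Their problem is decidable without the coupling. A single stationary environment player has no such coupling, because she chooses her probabilities independently at each vertex. Indeed, against a purely adversarial player, memory does not help the system to reach a target [5].

This paper determines how far the two decidability results of [12] extend when a probabilistic system is given memory. As in [12, Sect. 3.2], the restriction on an environment player also applies to her deviations. We show that against stationary strategies NCRSP becomes undecidable with one environment player, which is the least possible number. The proof also covers pure and finite-state strategies of the system. Against positional strategies the problem stays decidable, and we give its exact complexity. Table 1 lists the results.

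**Table 1.** NCRSP with $k$ environment players. Upper bounds hold for Muller objectives and lower bounds for terminal reachability objectives.

| System | Stationary, $k\ge1$ | Positional, $k=1$ | Positional, $k\ge2$ |
|---|---|---|---|
| stationary [12] | in 3-EXPTIME | in NEXPSPACE | in NEXPSPACE |
| finite-state or unrestricted | undecidable | EXPTIME-complete | NEXPTIME-complete |

## 2. Basic Definitions

This section recalls the games of [12] and fixes the problems to be analyzed.

### 2.1 Games and Strategies

A *stochastic multiplayer game* (SMG) is played on a finite directed graph with vertex set $V$ and initial vertex $v_0$. Each vertex $v$ has a nonempty set $\mathit{next}(v)$ of successors. It belongs to the *system* (player 0), to one of the *environment players* $1,\dots,k$, or to *nature*, which moves with given rational probabilities. Moving with given *weights* means moving with probabilities proportional to them. An SMG with $k=0$ is a Markov decision process (MDP).

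Each player has an objective. A *Muller* objective is given by a Boolean formula over $V$, evaluated on the set $\mathit{inf}(\pi)$ of vertices that the play $\pi$ visits infinitely often. A *terminal reachability* (TR) objective is the special case of reaching a given set of absorbing vertices. The payoff $\mathit{Pay}_i$ is the probability that the objective of player $i$ is met. We allow terminals labelled with rational payoff vectors in $[0,1]^{k+1}$, since nature can simulate them with TR objectives.

A strategy maps each history ending in a vertex of its owner to a distribution on the successors. It is

- *pure* if it never randomizes;
- *finite-state* if it is computed by a finite Mealy machine with deterministic updates;
- *stationary* if it depends only on the current vertex;
- *positional* if it is pure and stationary.

### 2.2 Rational Synthesis Problems

Let $\mathcal X$ and $\mathcal Y$ be classes of strategies, and fix a strategy $\sigma_0$ of the system. A profile $\tau$ of environment strategies in $\mathcal Y$ is a *0-fixed Nash equilibrium* if no environment player gains by switching to another strategy **in $\mathcal Y$**. For $k=1$, this says that $\tau$ is a best response within $\mathcal Y$.

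Given an SMG and a rational $\mu\in[0,1]$, we call $\sigma_0$ a *solution* if $\mathit{Pay}_0(\sigma_0,\tau)\ge\mu$ for every such equilibrium $\tau$. The problem $\mathcal X$-$\mathcal Y$-NCRSP asks whether $\mathcal X$ contains a solution. The class of objectives is inserted in the name, as in Finite-State-Stationary-TR-NCRSP.

## 3. NCRSP against a Stationary Environment

In this section, we first prepare an undecidable problem on relations. We then translate it into a game with one environment player and prove the translation correct.

### 3.1 Chains and Ranking Functions

Let $I=[-1,1]$. A *chain* of a relation $R\subseteq I^3\times I^3$ is a sequence $X_0,X_1,\dots$ with $(X_t,X_{t+1})\in R$ for all $t$.

**Proposition 1** ([10]). *It is undecidable whether a given deterministic one-tape Turing machine has an immortal configuration, that is, a state and arbitrary contents of the infinite tape from which it never halts.*

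The next lemma uses a standard encoding; see [3].

**Lemma 2.** *It is undecidable whether a given finite union $R\subseteq I^3\times I^3$ of rational polytopes has an infinite chain.*

*Proof.* Let the tape symbols be $0,\dots,n-1$. The maps $\mathit{push}_a(x)=(2a+x)/(2n)$ send $[0,1]$ onto pairwise disjoint closed intervals $J_a$. Encode a half-tape $a_1a_2\cdots$ by $\sum_i 2a_i(2n)^{-i}$. Encode a configuration by a rational code in $[0,1]$ for its state and the codes of its two half-tapes. A step of the machine is then an affine map on a box $\{q\}\times J_b\times J_a$. Let $R$ be the union of the graphs of these maps.

An immortal configuration gives an infinite chain. Conversely, decode any $x\in[0,1]$ by inverting pushes as long as possible and then padding with 0s. The decoding of $\mathit{push}_a(x)$ is $a$ followed by the decoding of $x$. Hence an infinite chain decodes to an infinite run. ∎

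**Lemma 3.** *If $R$ is compact and has no infinite chain, there is a continuous $f:I^3\to\mathbb R$ with $f(X)\ge f(Y)+1$ for all $(X,Y)\in R$.*

*Proof.* We may assume $R\neq\emptyset$. By compactness, there is $n$ such that no chain has $n$ steps. Give an arbitrary sequence $X_0,\dots,X_j$ in $I^3$ the score
$$\sum_{t<j}\bigl(1-K\operatorname{dist}((X_t,X_{t+1}),R)\bigr).$$
By compactness again, for large $K$ every sequence of $n$ steps has score at most 0. Let $f(X)$ be the maximum score of a sequence from $X$ with fewer than $n$ steps. Then $f$ is continuous and nonnegative.

For $(X,Y)\in R$, prepend $X$ to an optimal sequence from $Y$. The result has score $1+f(Y)>0$, so it has fewer than $n$ steps. ∎

### 3.2 Construction of the Game

Fix $R$ as in Lemma 2 and let
$$D=\{(X,X,1)\mid X\in I^3\}\cup\{(X,Y,-1)\mid (X,Y)\in R\}.$$
The probabilities of player 1 will encode a point $(X,Y,\varepsilon)\in D$. In one part of the game the system can sample $X$ and then bet on $\varepsilon$. In another part it can sample $Y$ and then bet on $\varepsilon$. A ranking function gives bets that succeed throughout $D$, whereas an infinite chain excludes such bets. A related connection between incentive constraints and invariant measures appears in [15].

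The main difficulty is to keep player 1 inside $D$ when no second environment player can check her. We build a quadratic penalty from two sources: tests that the system performs voluntarily, and gifts that it must make in order to obtain payoff 1.

**Variables.** The set $D$ is a finite union of rational polytopes. It is therefore the projection onto $x_1',x_2',x_3',y_1',y_2',y_3',s$ of the solutions of a system of rational linear equations, in which all variables range over $I$ and some, called *selectors*, range over $\{-1,1\}$. (Take a selector $b$ for each polytope and require $\sum_b(1+b)=2$. Relax the inequalities of each polytope by a large multiple of $1-b$. Replace each resulting inequality $e\ge0$ by $e=K(1+w)$, with $w$ fresh and $K$ large.)

Let $U_0$ contain these variables and a twin $b^*$ of each selector $b$. Let $U_1$ contain new variables $x_1,x_2,x_3$, and let $U_2$ contain new variables $y_1,y_2,y_3$. Add to each $U_i$ a complement $\bar u$ of each of its members $u$, with $\bar{\bar u}=u$. Put $U=U_0\cup U_1\cup U_2$ and $L=\{x_1,x_2,x_3,y_1,y_2,y_3\}$. Each $u\in L$ has a primed counterpart $u'\in U_0$. Valuations are written $z=(z_u)\in I^U$.

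An *arm* is a rational affine form $g=a+\sum_u a_uz_u$ with all $a_u\ge0$ and $|a|+\sum_u a_u\le1$. Let $m_u=(z_u+z_{\bar u})/2$. We define three sets of arms.

- $G_0$ contains $m_u$ for $u\in U_0$, and one arm for each equation $e=0$ of the linear system. This arm is obtained from $e$ by replacing each term $-cz_u$ with $c>0$ by $cz_{\bar u}$, and then scaling.
- For $i=1,2$, $G_i$ contains $m_u$ and $\lambda_u=(z_{\bar u}+z_{u'})/2$ for $u\in L\cap U_i$, and the two *bets* $z_s$ and $z_{\bar s}$.

**Penalty.** Define
$$P(z)=\sum_{g\in G_0}g^2+\sum_{u\in L}\bigl(m_u^2+(z_u-z_{u'})^2\bigr)+\sum_{\text{selectors }b}(1-z_bz_{b^*}).$$
Then $P\ge0$ on $I^U$. Let $Z\subseteq I^U$ be its zero set. Writing $X=(z_{x_j})_j$, $Y=(z_{y_j})_j$ and $\varepsilon=z_s$, we have the following.

- **(Z1)** The map $z\mapsto(X,Y,\varepsilon)$ sends $Z$ onto $D$.
- **(Z2)** On $Z$, the bets equal $\varepsilon$ and $-\varepsilon$, and all other arms vanish.
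- **(Z3)** On $Z$, $X$ determines $z$ on $U_1$, and $Y$ determines $z$ on $U_2$.

Define a partial map $\theta$ by $\theta(u)=\theta(\overline{u'})=u'$ for $u\in L$, and $\theta(b)=b^*$ for selectors $b$. Let $B$ be its domain. Its values lie in $U_0\setminus B$.

We can compute a finite list $T$ of triples $(c,u,g)$, each with $c\in\mathbb Q\setminus\{0\}$ and with $u\in U_i$ and $g\in G_i$ for a common $i$, such that
$$-P=\sum_{u\in B}z_uz_{\theta(u)}+\sum_{(c,u,g)\in T}c\,z_u\,g+(\text{an affine form}).\tag{1}$$
For the terms $-g^2$ and $-m_u^2$, expand one factor. The selector terms are covered by the first sum. For the remaining terms, use
$$-(z_u-z_{u'})^2=z_uz_{u'}+z_{\overline{u'}}z_{u'}+2z_u\lambda_u-2z_um_u-2z_{u'}m_{u'}.$$

By (1), the following equation defines an affine form $\ell=\ell_0+\sum_u\ell_uz_u$:
$$-\sum_{u\in B}(1-z_u)(1+z_{\theta(u)})+\sum_{(c,u,g)\in T}\bigl(8|c|m_u+|c|g+cz_ug\bigr)=-P+\ell.\tag{2}$$
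Fix an integer $M>2$ greater than every $\ell_u$.

**Arena.** For $r\in[-3,3]$, let $\langle r\rangle$ be a terminal with payoffs $(0,(3+r)/6)$, and let $\langle r\rangle^{\rm win}$ be a terminal with payoffs $(1,(3+r)/6)$. We call $r$ the *reward*. Player 1 maximizes the expected reward.

Each $u\in U_i$ is a vertex of player 1 with successors $u^+$ and $u^-$.

- At $u^+$, nature moves to $\langle2\rangle$ or to a vertex $h_i$, each with probability $1/2$.
- At $u^-$, the system either *declines* or makes a *gift*.
- After a decline, nature moves to $\langle-2\rangle$ or to $h_i$, each with probability $1/2$.
- A gift leads to $\langle3\rangle^{\rm win}$ if $u\notin B$. If $u\in B$, it leads to $\theta(u)$ with probability $2/M$ and to $\langle3\rangle^{\rm win}$ otherwise.

The *hubs* $h_0,h_1,h_2$ belong to the system, which has three kinds of moves at $h_i$.

- *Stop* leads to $\langle0\rangle$.
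- *Toss* leads to $\langle0\rangle$ with probability $1/2$. Otherwise it returns to $h_i$ through one of two equally likely vertices, which shows the system a fair bit.
- *Pull $g$*, for $g=a+\sum_u a_uz_u\in G_i$, leads to each $u$ with probability $a_u$, to $\langle\operatorname{sgn}a\rangle$ with probability $|a|$, and to $\langle0\rangle$ otherwise.

Player 1 has one more vertex $o$, with moves *in* and *out*. After *in*, nature selects one of the following entries.

- **(E1)** For each $(c,u,g)\in T$ with $u\in U_i$, a separate vertex leading to $h_i$, with weight $8|c|$.
- **(E2)** Each $u\in U$, with weight $M-\ell_u$.
- **(E3)** Two vertices $e_1,e_2$ leading to $h_1,h_2$ respectively, each with weight 1.
- **(E4)** The terminal $\langle0\rangle$, with weight $1+\bigl|\ell_0-M|U|\bigr|$.

Let $W$ be the sum of these weights, and let $\kappa=(\ell_0-M|U|)/W\in I$. The move *out* leads to $\langle\kappa\rangle^{\rm win}$. At $v_0$, nature moves to $o$ with weight $W$ and to each $u\in U$ with weight $M$. The threshold is $\mu=1$.

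The arena has two properties that we use below.

- **(A1)** Every cycle outside the terminals contains a hub, and each return to a hub is preceded by termination with probability $1/2$. So the time to reach a terminal has an exponential tail, uniformly over all strategies.
- **(A2)** For $i=1,2$, a history ending in $h_i$ contains no vertex of $U\setminus U_i$. In particular, a play contains at most one bet.

### 3.3 Undecidability

A stationary strategy of player 1 consists of a probability of *in* and a vector $z\in I^U$, where she moves from $u$ to $u^\pm$ with probability $(1\pm z_u)/2$. Let $S=M|U|+W$ and
$$F_{\sigma_0}(z)=S\cdot(\text{expected reward under }\sigma_0\text{ and }(\mathit{in},z))-(3M|U|+W\kappa).$$
A history is *quiet* if it contains neither $o$, nor a vertex $u^+$, nor a decline. A quiet history contains no hub. We call $\sigma_0$ *generous* if it makes the gift with probability 1 after every quiet history that ends in a vertex $u^-$.

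**Lemma 4.** *A strategy $\sigma_0$ is a solution if and only if it is generous and $F_{\sigma_0}<0$ on $I^U$.*

*Proof.* Let $\tau^*$ be the strategy that plays *out* and has $z_u=-1$ for all $u$. Against a generous strategy, $\tau^*$ gives the system payoff 1 and has expected reward $(3M|U|+W\kappa)/S$. Every other strategy that plays *out* earns less, because it reaches $\langle2\rangle$ with positive probability in a branch from $v_0$ to $U$. The reward is affine in the probability of *in*. So if also $F_{\sigma_0}<0$, then $\tau^*$ is the unique best response and $\sigma_0$ is a solution.

Conversely, let $\sigma_0$ be a solution. By (A1), the payoff of player 1 is continuous in her probabilities, so a best response exists. It gives the system payoff 1. The move *in*, a move to $u^+$ and a decline each make the system lose with positive probability, so almost surely none of them occurs. Since $v_0$ leads to every $u\in U$, the best response is $\tau^*$ and $\sigma_0$ is generous. If $F_{\sigma_0}(z)\ge0$ for some $z$, then $(\mathit{in},z)$ would be a best response with $\mathit{Pay}_0<1$. ∎

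We next define a pure generous strategy $\sigma^\circ$. At $u^-$ it declines whenever the history is not quiet. After the entry (E1) for $(c,u,g)$, it pulls $m_u$. If the play then returns to the hub through $u^{\operatorname{sgn}c}$, it pulls $g$ once. In every other situation at a hub, it stops.

**Lemma 5.** $F_{\sigma^\circ}=-P$.

*Proof.* When the system declines, the expected reward collected from $u$ until the next hub is $z_u$. A pull of $g$ therefore yields $g(z)$.

After the entry for $(c,u,g)$, the second pull takes place with probability $(1+\operatorname{sgn}(c)z_u)/8$. Multiplied by its weight, this entry contributes $8|c|m_u+|c|g+cz_ug$. The entries (E2) contribute $\sum_u(M-\ell_u)z_u$. The entries (E3) and (E4) contribute 0.

A branch from $v_0$ to $u\notin B$ has expected reward $\frac{1+z_u}{2}+3\cdot\frac{1-z_u}{2}=2-z_u$. For $u\in B$, the gift is worth $3-\frac2M(1+z_{\theta(u)})$ instead of 3. Together these branches contribute
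$$M\sum_{u\in U}(2-z_u)-\sum_{u\in B}(1-z_u)(1+z_{\theta(u)}).$$
By (2), the sum of all contributions is $-P+\ell_0+2M|U|=-P+3M|U|+W\kappa$. ∎

**Lemma 6.** *If $R$ has no infinite chain, there is a pure finite-state solution.*

*Proof.* Take $f$ from Lemma 3. Choose $K>0$ so that $\varphi_1=(f-\frac12)/K$ and $\varphi_2=-f/K$ take values in $I$. Then
$$\varepsilon\,(\varphi_1(X)+\varphi_2(Y))\le-\frac1{2K}\qquad\text{for all }(X,Y,\varepsilon)\in D.\tag{3}$$
Let $\sigma_0$ agree with $\sigma^\circ$, except that after $e_i$ it proceeds as follows for as long as the play lasts. The integers $N$ and $n\ge n_0$ are chosen below.

1. Toss $n$ times.
2. For each of the three $u\in L\cap U_i$, pull $m_u$ exactly $N$ times. Record $+1$ on seeing $u^+$ or $\bar u^-$, and $-1$ otherwise. Let $\hat X\in I^3$ be the vector of averages.
3. Round $(1+\varphi_i(\hat X))/2$ to a multiple of $2^{-n_0}$. Using the first $n_0$ tossed bits, pull $z_s$ with this probability and $z_{\bar s}$ otherwise.
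4. Stop.

This strategy is pure and generous. It ends every play within a bounded number of steps, so it is finite-state. By Lemma 5,
$$F_{\sigma_0}=-P+2^{-n}H,$$
where $H$ is the sum over $i=1,2$ of the expected reward of steps 2–4, given that step 1 is completed. The function $H$ is a polynomial in $z$ that does not depend on $n$.

Let $z\in Z$. The pulls in step 2 have expected reward 0. Step 2 is completed with probability $2^{-3N}$, independently of the recorded signs. These signs are independent, and their means are the coordinates of $X$ for $i=1$ and of $Y$ for $i=2$. By Bernstein's approximation theorem, the expectation of $\varphi_i(\hat X)$ tends to $\varphi_1(X)$ or $\varphi_2(Y)$, respectively, uniformly as $N\to\infty$. Hence for large $N$ and $n_0$,
$$\bigl|2^{3N}H(z)-\varepsilon(\varphi_1(X)+\varphi_2(Y))\bigr|<\frac1{2K}\qquad\text{for all }z\in Z.$$
By (3), $H<0$ on $Z$.

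It follows that $P$ has a positive lower bound on the compact set $\{z\in I^U\mid H(z)\ge0\}$. For large $n$, $F_{\sigma_0}$ is negative on this set, and it is also negative wherever $H<0$. Lemma 4 completes the proof. ∎

**Lemma 7.** *If $R$ has an infinite chain, no strategy is a solution.*

*Proof.* Let $\sigma_0$ be any generous strategy, and let player 1 play $(\mathit{in},z)$ with $z\in Z$. Define a potential $\Phi$ on the vertices. At a terminal it is the reward, at a hub it is 0, and at $u^-$ it is $-1$. At any other vertex it is the expectation of $\Phi$ after one step. This is well defined because every cycle outside the terminals contains a hub. In particular, $\Phi(u)=z_u$.

By (A1) and telescoping, the expected reward is $\Phi(v_0)$ plus the expected sum of the increments $\Phi(w)-\Phi(v)$ over all moves $v\to w$ of the system. These increments are as follows.

- A decline, a stop or a toss has increment 0.
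- A pull of $g$ has increment $g(z)$. By (Z2), this is $\pm\varepsilon$ for a bet and 0 otherwise.
- A gift has a nonnegative increment.

The gifts after quiet histories contribute the same amount under $\sigma_0$ and $\sigma^\circ$. The strategy $\sigma^\circ$ makes no other gift and no bet, and $F_{\sigma^\circ}(z)=0$. Therefore $F_{\sigma_0}(z)\ge\varepsilon(\psi_1+\psi_2)$, where
$$\psi_i=S\cdot\bigl(\Pr(z_s\text{ is pulled at }h_i)-\Pr(z_{\bar s}\text{ is pulled at }h_i)\bigr).$$
By (A2), $\psi_i$ depends only on the restriction of $z$ to $U_i$. By (Z3), we may thus write
$$F_{\sigma_0}(z)\ge\varepsilon\,(\psi_1(X)+\psi_2(Y)),\qquad|\psi_i|\le S.\tag{4}$$

Let $X_0,X_1,\dots$ be an infinite chain. By (Z1), there are points of $Z$ over $(X_t,X_t,1)$ and $(X_t,X_{t+1},-1)$ for each $t<n$. By (4), the sum of $F_{\sigma_0}$ over these $2n$ points is at least $\psi_2(X_0)-\psi_2(X_n)\ge-2S$. Since $n$ is arbitrary, $\sup F_{\sigma_0}\ge0$. The supremum is attained by continuity, so $\sigma_0$ is not a solution by Lemma 4. ∎

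The game is computable from $R$. Lemmas 2, 6 and 7 now give the main result.

**Theorem 8.** *Let $\mathcal X$ be the class of pure finite-state, finite-state, pure or unrestricted strategies. Then $\mathcal X$-Stationary-TR-NCRSP (with stationary deviations) is undecidable. This holds for $\mu=1$, one environment player, and games that reach a terminal almost surely under all strategies.*

## 4. NCRSP against Positional Environments

In this section, the system may randomize and use memory, while the strategies and deviations of the environment players are positional. We first prove upper bounds and then match them.

### 4.1 Upper Bounds

An *end component* of an MDP is a strongly connected set of vertices that contains some successor of each of its system vertices and all successors of each of its nature vertices. Under any strategy, $\mathit{inf}(\pi)$ is almost surely an end component [2].

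**Proposition 9** ([8, Sect. 3]). *Suppose that every strategy of an MDP almost surely reaches a terminal. The achievable distributions on the terminals form the projection of a polyhedron whose description is computable in polynomial time. Each of them is achieved by a stationary strategy.*

We need the following routine extension.

**Lemma 10.** *For an MDP given with the list of its end components $E$, the achievable vectors $(\Pr(\mathit{inf}(\pi)=E))_E$ form the projection of a polyhedron whose description is computable in polynomial time. Each of them is achieved by a finite-state strategy.*

*Proof.* Contract each maximal end component $C$ to a system vertex. This vertex keeps the edges leaving $C$ and gets an edge to a new terminal for each end component $E\subseteq C$. The only end components of the result are its terminals, so Proposition 9 applies. A strategy of the original MDP induces a strategy of the contracted MDP with the same vector: take the conditional distribution of the next contracted move given the contracted history.

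Conversely, a stationary strategy of the contracted MDP can be simulated with finite memory. On entering $C$, the system steers inside $C$ to the sources of the leaving edges in turn, and takes each edge with the required conditional probability. If it takes none, it must select some $E\subseteq C$ at random. When there is more than one candidate, some system vertex of $C$ has two successors in $C$. Finitely many visits to that vertex provide biased coin tosses that are visible in the history. The system then steers to the selected $E$ and moves uniformly inside it. ∎

The next proof lets the system record what it has learned, as is usual for multiple-environment MDPs [14]. The guess of profitable deviations follows [12, Theorem 9].

**Theorem 11.** *Finite-State-Positional-Muller-NCRSP and Unrestricted-Positional-Muller-NCRSP have the same answer on every instance. They are in NEXPTIME, and in EXPTIME for one environment player.*

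*Proof.* We build an MDP on pairs $(v,\rho)$, where $\rho$ is a partial choice of successors at environment vertices. It starts at $(v_0,\emptyset)$. The system and nature move as in the game. At an environment vertex $v\in\operatorname{dom}\rho$, the play moves to $\rho(v)$. At any other environment vertex, nature selects a successor uniformly and adds this choice to $\rho$.

Histories of this MDP correspond to the histories of the game that are consistent with some positional profile. Strategies of the system therefore translate in both directions, and finite-state strategies remain finite-state. Every end component has the form $E\times\{\rho\}$, so all of them can be listed in exponential time.

Let $\zeta_{E,\rho}$ be the probability that $\mathit{inf}(\pi)=E\times\{\rho\}$, and let $d(\rho)=\prod_{v\in\operatorname{dom}\rho}|\mathit{next}(v)|$. Consider a history that reveals exactly $\rho$. Under a profile $\tau\supseteq\rho$, its probability is $d(\rho)$ times its probability in the MDP. Under any other profile its probability is 0. Hence, if $\phi_i$ is the objective of player $i$,
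$$\mathit{Pay}_i(\sigma_0,\tau)=\sum_{\rho\subseteq\tau}\ \sum_{E\models\phi_i}d(\rho)\,\zeta_{E,\rho}.$$
Denote this linear form in $\zeta$ by $p_i^\tau$. By Lemma 10, $\zeta$ ranges over a convex set with a linear description of exponential size, and finite-state strategies achieve all of its points. This proves the first claim.

For each profile $\tau$, guess either the inequality $p_0^\tau\ge\mu$, or an inequality $p_i^{\tau'}>p_i^\tau$ where $\tau'$ is a deviation of an environment player $i$. Feasibility of the guessed system is a linear programming problem of exponential size. This gives NEXPTIME.

For one environment player, try each $\tau^*$ as a best response. Start with the set $Q$ of achievable $\zeta$ that satisfy $p_1^\tau\le p_1^{\tau^*}$ for all $\tau$. While some unmarked $\tau$ has $p_1^\tau=p_1^{\tau^*}$ throughout $Q$, mark it and add $p_0^\tau\ge\mu$ to the constraints of $Q$. Accept if the final $Q$ is nonempty. This takes exponentially many linear programs of exponential size.

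A solution to which $\tau^*$ is a best response is never removed from $Q$. Conversely, suppose the final $Q$ is nonempty. For each unmarked $\tau$ it contains a point with $p_1^\tau<p_1^{\tau^*}$. By convexity, one point of $Q$ satisfies all these strict inequalities. At that point every best response is marked, so the point gives a solution. ∎

### 4.2 One Environment Player

Both lower bounds use the following encoding. Suppose a Boolean circuit defines a set $D$ of assignments to its inputs. Introduce variables for its gates, express the circuit in conjunctive normal form, and treat each negative literal $\bar x$ as a new variable. This gives a set $\Lambda$ of $2m$ variables, split into pairs $\{x,\bar x\}$, and a family $\mathcal C$ of *clauses* $C\subseteq\Lambda$. We include every pair in $\mathcal C$.

An assignment to $\Lambda$ is *good* if each pair has exactly one true variable and each clause has at least one. The restrictions of the good assignments to the inputs are exactly the members of $D$.

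The next proof is a finite analogue of Sect. 3. The gifts turn the problem into a succinct zero-sum game, a kind of game that is EXPTIME-hard in general [9].

**Theorem 12.** *For finite-state or unrestricted strategies of the system and one positional environment player, TR-NCRSP is EXPTIME-hard, even for $\mu=1$ and arenas whose only cycles are terminal loops.*

*Proof.* We reduce from rejection by an alternating polynomial-space machine [4]. Its configurations are $n$-bit strings, and $g_0$ is the initial one. We assume that each non-final configuration has two successors, that a step counter makes all computation paths finite, and that ill-formed strings are rejecting. Let $A$ contain the following triples:

- $(g,l,l)$ if $g$ is existential and $l$ is a successor of $g$;
- $(g,l,r)$ and $(g,r,l)$ if $g$ is universal with successors $l,r$;
- $(g,g_0,g_0)$ if $g$ is final and accepting.

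Call a set $H$ *closed* if every $g\in H$ has a triple $(g,l,r)\in A$ with $l,r\in H$. If the machine accepts from $g_0$, the configurations from which it accepts form a nonempty closed set. Conversely, by induction on the remaining time, the machine accepts from every member of a closed set. A nonempty closed set contains a final accepting configuration, and hence $g_0$. So the machine rejects if and only if there is no nonempty closed set.

Encode $D=\{(g,g,g,1)\mid g\in\{0,1\}^n\}\cup(A\times\{0\})$ by $\Lambda$ and $\mathcal C$, with inputs $b^1,b^2,b^3,s$. The game has the following vertices.

- At $x\in\Lambda$, player 1 chooses *true* or *false*. True leads to $(0,\frac12)$. After false, the system either makes a gift, which leads to $(1,1)$, or declines.
- A decline at $b^j_i$ or $\bar b^j_i$ leads to $(0,0)$ or to $w^j_{i+1}$, each with probability $1/2$. A decline at any other variable leads to $(0,0)$.
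- At $w^j_i$ with $i\le n$, nature moves to $b^j_i$ or $\bar b^j_i$, each with probability $1/2$. At $w^j_{n+1}$, the system moves to $s$ or $\bar s$.
- At $C\in\mathcal C$, player 1 moves to a variable of $C$.
- At $o$, player 1 chooses *in* or *out*. After *in*, nature moves to each clause with weight 16, and to each of $w^1_1,w^2_1,w^3_1,(0,0)$ with weight 1. Let $W=16|\mathcal C|+4$.
- The move *out* leads to $(1,(\Theta-8m)/W)$, where $\Theta=6m+8|\mathcal C|+1-4^{-n-1}$.
- At $v_0$, nature moves to each $x\in\Lambda$ with weight 4 and to $o$ with weight $W$.

Call $(8m+W)\mathit{Pay}_1$ the *total*. Call $\sigma_0$ *generous* if it always makes the gift at a variable entered directly from $v_0$. Against such a strategy, the largest total under *out* is $\Theta$, and it is attained only when all variables are false. The moves *in*, true and decline each make the system lose with positive probability. As in Lemma 4, $\sigma_0$ is therefore a solution if and only if it is generous and every positional strategy playing *in* has total less than $\Theta$.

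A path from $w^j_1$ to $w^j_{n+1}$ spells a string $g$, with $g_i=1$ exactly when it passes $\bar b^j_i$. Let $(1+f_j(g))/2$ be the probability with which $\sigma_0$ moves to $s$ after this path. The system can choose the functions $f_j:\{0,1\}^n\to[-1,1]$ freely.

Suppose that $\sigma_0$ is generous and always declines after *in*, and that player 1 plays *in* with $t$ true variables. The direct branches to $\Lambda$ contribute $8m-2t$ to the total. A clause contributes 8 if its selected variable is true, and at most 4 otherwise. The three entries $w^j_1$ contribute at most $3/2$ together. An assignment that is not good thus has total at most $6m+8|\mathcal C|-2+3/2<\Theta$.

Now take a good assignment with strings $g^1,g^2,g^3$. Put $\varepsilon=1$ if $s$ is true and $\varepsilon=-1$ otherwise. The entry $w^j_1$ contributes $(1-4^{-n})/3+4^{-n-1}(1+\varepsilon f_j(g^j))$. With the best choices at the clauses, the total is
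$$\Theta+4^{-n-1}\,\varepsilon\,\bigl(f_1(g^1)+f_2(g^2)+f_3(g^3)\bigr).\tag{5}$$
Gifts after *in* can only increase this total.

Suppose that there is no nonempty closed set. Repeatedly delete a string $g$ that has no triple $(g,l,r)\in A$ among the remaining strings. This deletes all strings. Let $h(g)=3^{-i}$ if $g$ is the $i$-th string deleted. Then $h(l)+h(r)>3h(g)$ for all $(g,l,r)\in A$. With $f_1=-3h$ and $f_2=f_3=h$, the value (5) is less than $\Theta$ throughout $D$. This gives a solution, which is finite-state because plays reach a terminal within a bounded number of steps.

Suppose instead that $H\neq\emptyset$ is closed. Fix a witnessing triple $(g,l,r)$ for each $g\in H$, and consider the Markov chain that moves from $g$ to $l$ or $r$ with equal probability. Draw $g$ from a stationary distribution of this chain. Then take $(g,g,g,1)$, $(g,l,r,0)$ or $(g,r,l,0)$ with probabilities $\frac12,\frac14,\frac14$. Each $g^j$ has the stationary distribution under either value of $\varepsilon$, so (5) has mean $\Theta$ for all $f_1,f_2,f_3$. Against every generous strategy, some good assignment therefore has total at least $\Theta$, and there is no solution. ∎

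### 4.3 Two Environment Players

A second environment player can round the probabilistic answers of the system to Boolean ones. We use this to reduce from the following problem.

**Proposition 13** ([1]). *Given a Boolean formula $\phi(w,b^1,b^2,b^3,a_1,a_2,a_3)$, where $w$ is a bit string, the $b^j$ are $n$-bit strings and the $a_j$ are bits, it is NEXPTIME-complete to decide whether some $A:\{0,1\}^n\to\{0,1\}$ makes $\phi$ true for all $w,b^1,b^2,b^3$ when $a_j=A(b^j)$.*

**Theorem 14.** *For finite-state or unrestricted strategies of the system and two positional environment players, TR-NCRSP is NEXPTIME-hard, even for arenas whose only cycles are terminal loops.*

*Proof.* Add the conjuncts $b^i=b^j\Rightarrow a_i=a_j$ to $\phi$. We may then allow three functions $A_1,A_2,A_3$ with $a_j=A_j(b^j)$, since these conjuncts force them to agree. Introduce copies $c^j$ of $b^j$ and $d_j$ of $a_j$. Let $D$ be the set of assignments that falsify $\phi$ and in which the copies equal the originals. Encode $D$ by $\Lambda$ and $\mathcal C$.

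We write $[p,q]$ for a terminal with payoffs $(p,0,q)$, so player 1 is indifferent between all outcomes. At each $x\in\Lambda$ she chooses a value $\beta\in\{0,1\}$, with the following effect.

- If $x$ is $d_j$ or $\bar d_j$, the play ends in $[1-\beta,\beta]$.
- If $x$ is $b^j_i$ or $c^j_i$, the play enters a nature vertex $(x,\beta)$. It ends in $[0,\beta]$ with probability $2/3$, and otherwise proceeds to the next variable of the same string. After $b^j_n$ it proceeds to a system vertex with successors $[0,0]$ and $[0,1]$. After $c^j_n$ it proceeds to $[0,\frac12]$.
- For any other $x$, the play ends in $[0,\beta]$.

Whatever the system does, player 2 expects at least $2/3$ from a true variable and at most $1/3$ from a false one. The system receives 0 from a true variable.

Player 2 has $N=|\mathcal C|+2m+3$ vertices, and nature moves from $v_0$ uniformly to one of them.

- For each clause, she chooses one of its variables or $[1,\frac12]$.
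- For each $x\in\Lambda$, she chooses $[0,\frac12]$ or a fair lottery between $x$ and $[1,\frac12]$.
- At $r_j$ for $j=1,2,3$, she chooses between two uniform lotteries. Option 1 is over $b^j_1,d_j,\bar a_j$, and option 0 is over $c^j_1,\bar d_j,a_j$.

Let $\mu=(m/2+1/3)/N$.

The vertices of player 2 are entered only from $v_0$. Hence a profile is a 0-fixed Nash equilibrium exactly when she chooses optimally at each of them. In an equilibrium, the vertex for a clause contributes 1 to $N\cdot\mathit{Pay}_0$ if the clause is violated, and 0 otherwise. The vertex for $x$ contributes $1/2$ if $x$ is true, and 0 otherwise. These contributions sum to $m/2$ for a good assignment, and to at least $m/2+1/2$ for any other assignment.

Consider a good assignment. Let $q_j(b^j)$ be the probability that the system chooses $[0,1]$ after entering through $r_j$ and observing the whole string $b^j$. For player 2, option 1 at $r_j$ exceeds option 0 by $3^{-n-1}(q_j(b^j)-\frac12)$. The system receives $1/3$ from $r_j$ if the chosen option differs from $a_j$, and 0 otherwise. Thus an equilibrium has $\mathit{Pay}_0<\mu$ if and only if its assignment is good and the option at $r_j$ equals $a_j$ for all $j$.

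Suppose that $A_1,A_2,A_3$ make $\phi$ always true, and let the system use $q_j=A_j$. This is a finite-state strategy. In an equilibrium with a good assignment, the option at $r_j$ is $A_j(b^j)$. The assignment falsifies $\phi$, so $a_j\neq A_j(b^j)$ for some $j$. Hence the strategy is a solution.

Conversely, given a solution, put $A_j(b)=1$ exactly when $q_j(b)\ge\frac12$. If these functions falsified $\phi$ for some $w,b^1,b^2,b^3$, these values together with $a_j=A_j(b^j)$ would extend to a good assignment. Option $a_j$ would be optimal at each $r_j$, giving an equilibrium with $\mathit{Pay}_0<\mu$. So the functions make $\phi$ always true. ∎

## 5. Conclusion

This paper analyzed NCRSP for a system with memory and memoryless environment players. Section 3 showed that the problem is undecidable against a single stationary player, for each of the four classes of system strategies with memory. Section 4 showed that for a probabilistic system against positional players, it is EXPTIME-complete with one environment player and NEXPTIME-complete with two or more.

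Our results assume that deviations are confined to the strategy class of the environment. In particular, Theorem 8 does not settle NCRSP with one environment player who may herself use memory. That case is left for future work.
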